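# FedGap: The Exact Price of Heterogeneity in Federated Identification for Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ clients, each operating a different unknown linear plant and each holding too little data to identify it. The plants may be unstable, partially observed, and of different orders. They lie within $\nu$-gap angle $\eta$ of an unknown nominal plant with robust stability margin $\beta$. We show that the best margin collaboration can guarantee to every client is exactly $\max\{\beta-3\eta,0\}$. A one-round algorithm, `FedGap`, approaches this value, and in a large fleet it needs a number of samples per client that is independent of the dimension. No protocol does better, for any $M$, until individual clients hold a number of samples proportional to the dimension. For $\eta>\beta/3$, even nonlinear adaptive control suffers an exponential transient. Under a stronger similarity assumption, we approach the same margin with a full $M$-fold saving in samples.

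## 1. Introduction

A dynamical model is usually identified in order to design a controller, and the data needed for this grow with the dimension of the plant (Dean et al., 2020). When experiments are costly, it is natural to share them across a fleet of similar plants. Wang, Toso and Anderson (2023) formulated this as a federated learning problem. The error of their estimator, `FedSysID`, is the sum of a statistical term that decreases with the number of clients and a bias caused by heterogeneity.

That bound does not decide when collaboration is useful. Each client must already hold as many rollouts as the dimension. The bias is multiplied by a covariance condition number and has no matching lower bound. Moreover, similarity is measured between state-space matrices, which presupposes a common order and common coordinates. The authors close by pointing to system-theoretic measures of heterogeneity as the next step.

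We measure heterogeneity in the $\nu$-gap metric and judge the outcome by the stability margin that each client receives. We answer two questions: i) *Can a fleet learn a robust controller when no member can be identified?* ii) *Exactly how much heterogeneity can collaboration tolerate?*

### Contributions

- **The price of heterogeneity:** Clients with ample data can secure the margin $\beta-\eta$. Data-poor clients can secure $\beta-3\eta$ by collaborating, and no more (Corollary 1).
- **A sharp threshold:** For $\eta<\beta/3$, a constant number of samples per client stabilizes a large fleet (Theorem 1). For $\eta>\beta/3$, collaboration saves at most a constant factor, however large the fleet (Theorem 2).
- **Algorithm:** `FedGap` averages orthogonal projectors onto the clients' trajectory spaces. It uses open-loop Gaussian experiments and one round of communication.
- **Linear speedup:** If similarity holds in the pointwise gap metric, an interactive variant divides the sample requirement by $M$ for every $\eta<\beta/3$ (Theorem 3).

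**Notation:** Norms are Euclidean or spectral. $\mathbb D$ is the closed unit disc and $\mathbb T$ the unit circle. The angle between a nonzero vector and a subspace is $\angle(\zeta,\mathcal V)\in[0,\pi/2]$. Its minimum over $\zeta\in\mathcal U$ is $\phi(\mathcal U,\mathcal V)$. For subspaces of equal dimension its maximum is $\theta(\mathcal U,\mathcal V)$. This is a metric, $\sin\theta$ is the distance between the orthogonal projectors, and
$$|\angle(\zeta,\mathcal U)-\angle(\zeta,\mathcal V)|\le\theta(\mathcal U,\mathcal V).\tag{1}$$

## 2. Related Work

**Federated identification and control:** Data from related systems have been used under bounded parameter differences (Xin et al., 2023; Wang, Toso and Anderson, 2023), clusters (Toso et al., 2023), and shared bases (Modi et al., 2021; Faradonbeh and Modi, 2022). Federated LQR methods assume small heterogeneity and a stabilizing initial gain (Wang, Toso, Mitra and Anderson, 2023; Lee and Matni, 2026). Fujinami et al. (2025) remove the initial gain, again for small heterogeneity. Stamouli et al. (2025) introduce a closed-loop heterogeneity measure. To our knowledge, none of these works determines an exact threshold.

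**Learning to stabilize:** Zhang et al. (2025) stabilize one partially observed plant with a sample complexity independent of its order. Chen and Hazan (2021) prove that one unknown plant can force an exponential transient. Step 3 of our lower bound adapts their rotation-invariance argument. The new part is the fleet into which it is embedded, which produces the constant 3.

**Robust control and other tools:** We use the margin of Glover and McFarlane (1989), the $\nu$-gap of Vinnicombe (1993), and the pointwise gap of Qiu and Davison (1992). Date and Vinnicombe (2004) identify a single plant in the $\nu$-gap, and Padoan et al. (2022) study gaps between finite-horizon behaviors. Our design step is a $J$-spectral factorization (Green et al., 1990). Projector averaging is familiar from distributed PCA (Fan et al., 2019), and the use of unbiased moments from tiny samples from Tian et al. (2017). Theorem 3 builds on discount annealing (Lamperski, 2020; Perdomo et al., 2021).

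## 3. Centralized Identification for Control

We write transfer functions in the delay variable $\lambda=z^{-1}$. A *plant* is a real-rational $q\times p$ matrix $P$ with $P(0)=0$. A *controller* $u=Ky$ is a real-rational $p\times q$ matrix with no pole at $0$. Let $d=p+q$. Their graphs are the subspaces of $\mathbb C^d$
$$\mathcal G_P(\lambda)=\operatorname{range}\begin{bmatrix}I\\P(\lambda)\end{bmatrix},\qquad \mathcal C_K(\lambda)=\operatorname{range}\begin{bmatrix}K(\lambda)\\I\end{bmatrix},$$
extended to poles by continuity. Coprime factorizations provide polynomial bases of full rank for both. The closed-loop map
$$X(P,K)=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}$$
projects onto $\mathcal G_P$ along $\mathcal C_K$. The *margin* is
$$b(P,K)=\min_{\lambda\in\mathbb D}\phi\big(\mathcal G_P(\lambda),\mathcal C_K(\lambda)\big).$$
The controller stabilizes $P$ exactly when $b(P,K)>0$. In that case $\sin b(P,K)=1/\|X(P,K)\|_{\mathcal H_\infty}$, and the minimum is attained on $\mathbb T$.

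Let $G,G'$ be polynomial bases of $\mathcal G_P,\mathcal G_{P'}$. The $\nu$-gap $\delta_\nu(P,P')$ equals $\max_{\mathbb T}\theta(\mathcal G_P,\mathcal G_{P'})$ if $\det(G^*G')$ has no zeros and winding number zero on $\mathbb T$. Otherwise it equals $\pi/2$. Our margin and $\nu$-gap are thus the arcsines of the usual quantities.

**Proposition 1** (Vinnicombe, 1993). *Suppose $\max_{\mathbb T}\theta(\mathcal G_P,\mathcal G_{P'})\le\eta<b(P,K)$. Then $\delta_\nu(P,P')\le\eta$ if and only if $K$ stabilizes $P'$. In that case $b(P',K)\ge b(P,K)-\eta$.*

### 3.1 Projector Procedure

The noiseless input-output trajectories of length $T$ that start at rest form a subspace of $(\mathbb R^d)^T$. Its orthogonal projector approximately determines the graph on $\mathbb T$, even for an unstable plant. For $\lambda\in\mathbb T$, define the isometry $V_\lambda\zeta=T^{-1/2}(\lambda^{-t}\zeta)_{t=0}^{T-1}$.

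**Lemma 1.** *Let $X(\lambda)=\sum_{j\ge0}X_j\lambda^j$ have real coefficients and be analytic, idempotent, and of norm at most $B$ on $|\lambda|\le1+1/L$, where $L\ge1$. Let $\mathsf X$ be its $T$-block lower triangular Toeplitz matrix. Let $Q$ and $\Pi(\lambda)$ be the orthogonal projectors onto the ranges of $\mathsf X$ and $X(\lambda)$. Then*
$$\|V_\lambda^*QV_\lambda-\Pi(\lambda)\|\le4BL^2/\sqrt T\qquad(\lambda\in\mathbb T).$$

Given a real symmetric $dT\times dT$ matrix $\hat Q$ and an angle $\psi$, the routine `Design`$(\hat Q,\psi)$ proceeds as follows.

1. Form the Laurent polynomial $\Psi(\lambda)=V_\lambda^*\hat QV_\lambda-\cos^2\!\psi\,I$ and its Toeplitz operator $\mathcal T_\Psi$ on $\mathcal H_2(\mathbb C^d)$.
2. Solve $\mathcal T_\Psi W=I$ for the $d\times d$ function $W$. Let $\mathcal N$ be the negative eigenspace of $W(0)$.
3. Return the controller with graph $W(\lambda)\mathcal N$, or $0$ if any step is undefined.

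**Lemma 2.** *For $\lambda\in\mathbb T$, let $0\preceq A(\lambda)\preceq I$, and put $a_\lambda(\zeta)=\arccos\sqrt{\zeta^*A(\lambda)\zeta}$ for unit $\zeta$. Let $0<\gamma<\psi\le\pi/2$. Suppose that $K_*$ stabilizes $P$ and that, on $\mathbb T$,*
$$a_\lambda\ge\psi\text{ on }\mathcal C_{K_*}(\lambda),\qquad a_\lambda\le\psi-\gamma\text{ on }\mathcal G_P(\lambda),\qquad\|V_\lambda^*\hat QV_\lambda-A(\lambda)\|<\sin^2(\gamma/2).$$
*Then $K=$ `Design`$(\hat Q,\psi-\gamma/2)$ stabilizes $P$, and $a_\lambda>\psi-\gamma$ on $\mathcal C_K(\lambda)$.*

The matrix $A$ need not be a projector, and it need not come from a plant. This is what allows us to average over clients. The Appendix contains the proofs of these lemmas and of the results below.

## 4. Federated Identification for Control

Client $i\in[M]$ operates a plant $P_i$ with graph $\mathcal G_i$. It performs $N$ rollouts of length $T$, in which it observes
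$$y=P_iu+e.$$
The vector $e=(e_0,\dots,e_{T-1})$ collects the effects of the initial state, process noise and sensor noise. It is centered Gaussian, and is independent across rollouts and clients and of the protocol's randomness. We write $P_0$ for an unknown nominal plant.

**Assumption 1** (Regularity). *There is $\rho\ge2$ such that $\operatorname{Cov}(e)\preceq\rho^{2T}I$ and, for each plant $P_i$, the $t$-th Markov parameter has norm at most $\rho^t$ and some controller $K$ achieves $\|X(P_i,K)(\lambda)\|\le\rho$ on $|\lambda|\le1+1/\rho$.*

Every plant satisfies these conditions for some $\rho$. No bound on its order is imposed.

**Assumption 2** (Bounded $\nu$-Gap Heterogeneity). *For given $0\le\eta<\beta<\pi/2$, some controller $K_*$ has $b(P_0,K_*)\ge\beta$, and $\delta_\nu(P_0,P_i)\le\eta$ for all $i\in[M]$.*

**Theorem 1.** *Let Assumption 1 hold. Suppose that one controller $K_*$ has $b(P_i,K_*)\ge\bar\beta$ for all $i\in[M]$, and that $\theta(\mathcal G_i,\mathcal G_j)\le\epsilon$ on $\mathbb T$ for all $i,j\in[M]$. Let $0<\gamma<\bar\beta-\epsilon$ and $0<\delta<1$. There are $T,k,C,c>0$, depending only on $(\rho,\gamma)$, such that if*
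$$N\ge C\Big(1+\frac{d+\log(1/\delta)}{M^c}\Big),$$
*then, with probability at least $1-\delta$, the output $K$ of `FedGap` (Algorithm 1) satisfies $b(P_i,K)\ge\bar\beta-\epsilon-\gamma$ for all $i\in[M]$.*

*Under Assumption 2 with $\eta<\beta/3$, one may take $\bar\beta=\beta-\eta$ and $\epsilon=2\eta$. Then*
$$\min_{i\in[M]}b(P_i,K)\ge\beta-3\eta-\gamma.$$

In particular, once $M$ is polynomial in $d$, a constant number of rollouts per client suffices.

To describe the algorithm, let $\mathsf P_i$ be the $T$-block Toeplitz matrix of $P_i$. Let $Q_i$ be the orthogonal projector onto $\{(u,\mathsf P_iu)\}$, where we identify $\mathbb R^{pT}\oplus\mathbb R^{qT}$ with $(\mathbb R^d)^T$. Put
$$S_i=\begin{bmatrix}0&-\mathsf P_i^\top\\\mathsf P_i&0\end{bmatrix},\qquad E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad\kappa=1+\rho^{2T}.$$
For even $k$, the projector $Q_i$ is approximated by $F(S_i)$, where $F$ is the degree-$k$ polynomial
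$$F(S)=\frac1\kappa(I+S)E(I-S)\sum_{j=0}^{k/2-1}\Big(I-\frac{I-S^2}\kappa\Big)^j.\tag{2}$$
A data-poor client cannot estimate $F(S_i)$ accurately, but it can estimate it without bias.

> **Algorithm 1** `FedGap`
>
> ▷ *Client side, for each $i\in[M]$ in parallel:*
> 1. Run $N$ rollouts with standard Gaussian inputs. Form $k$ disjoint batches of size $n=\lfloor N/k\rfloor$.
> 2. On batch $j$, estimate $\mathsf P_i$ by $n^{-1}\sum yu^\top$, and form the corresponding estimate $\hat S_{i,j}$ of $S_i$.
> 3. In each monomial of $F$, replace the $j$-th occurrence of $S$ by $\hat S_{i,j}$. Send the resulting matrix $\hat F_i$.
>
> ▷ *Server side:*
>
> 4. Let $\hat Q$ be the symmetric part of $M^{-1}\sum_i\hat F_i$.
> 5. **Return** `Design`$(\hat Q,\bar\beta-\gamma/2)$.

We now show that the loss $3\eta$ is unavoidable. A *protocol* may be randomized, choose inputs adaptively, reset the plants at will, and share all raw data.

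**Theorem 2.** *Let $0<\eta<\beta<\pi/2$ and $\gamma>0$. There are $\rho,c,p_0>0$ such that, for all $p=q\ge p_0$ and all $M$, some random noiseless fleet satisfies Assumptions 1 and 2 and has the following property. Consider any protocol that operates client 1 for at most $cp$ time steps in total, uses the other clients without limit, and returns a controller $K$. With probability at least $1-e^{-cp}$:*

- *(a) if $\eta\le\beta/3$, then $b(P_1,K)<\beta-3\eta+\gamma$;*
- *(b) if $\eta>\beta/3$, then $b(P_1,K)\le e^{-cp}$.*

*In case (b), suppose client 1 is afterwards started from rest and receives one random input disturbance of unit norm. Then every causal policy, linear or not, has $\max_t\|(u_t,y_t)\|\ge e^{cp}$ with probability at least $1-e^{-cp}$.*

One $\eta$ is lost because the bulk of the fleet may be harder to control than $P_0$. Two more are lost because client 1 may be at distance $2\eta$ from the bulk. These losses appear incompatible, since the first places $P_0$ on the easy side of the bulk and the second places it on the hard side. In our construction, $P_0$ moves from one side to the other as the frequency varies. A random orthogonal matrix hides which directions are on the hard side at each frequency.

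Let $\mathfrak b(M,N,T)$ be the supremum of the margins that a protocol can guarantee to all clients simultaneously, with probability $2/3$, over all fleets satisfying Assumptions 1 and 2. Clients may receive different controllers.

**Corollary 1.** *Fix $0<\eta<\beta<\pi/2$ and $\gamma>0$. For every sufficiently large $\rho$ there are $T,C,c>0$ such that, for $p=q\ge C$,*
$$\big|\mathfrak b(M,N,T)-\max\{\beta-3\eta,0\}\big|\le\gamma\qquad\text{if}\quad C(1+p/M^c)\le N\le cp.$$
*In contrast, $\mathfrak b(M,N,T)\ge\beta-\eta-\gamma$ if $N\ge C(p+\log M)$.*

The exponent $c$ that our proof of Theorem 1 provides is very small. It can be raised to 1 when the graphs are also close inside the disc.

**Assumption 3** (Bounded Pointwise Gap Heterogeneity). *Assumption 2 holds, and $\theta(\mathcal G_0(\lambda),\mathcal G_i(\lambda))\le\eta$ for all $\lambda\in\mathbb D$ and $i\in[M]$.*

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $0<\gamma<\beta-3\eta$. There is a protocol with $O(\rho^2/\gamma)$ rounds that achieves $\min_ib(P_i,K)\ge\beta-3\eta-\gamma$ with probability at least $1-\delta$ whenever*
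$$N\ge C\Big(1+\frac{d+\log(1/\delta)}M\Big).$$
*Here $T$ and $C$ are polynomial in $\rho/\gamma$. Conversely, for $\beta\ge3\pi/10$, the fleets of Theorem 2 can be chosen to satisfy Assumption 3.*

This protocol averages closed-loop responses under a discount that is gradually removed. The order $d/M$ is optimal even for identical clients (Remark 1). For $\beta\ge3\pi/10$, the speedup therefore drops from linear to constant at $\eta=\beta/3$.

## 5. Illustrative Examples

**Pooling impulse responses fails.** Let $P_\pm=\lambda/(1-(2\pm\epsilon)\lambda)$ with $\epsilon>0$ small. Their graphs are $O(\epsilon)$ apart on $\mathbb D$, and $K=-2$ gives both a margin bounded away from zero. Their average $\bar P$ has a zero at $1/2$ and a pole at $1/(2+\epsilon)$. Its graphs at these two points are orthogonal, so any stable closed-loop map changes by at least 1 over a distance of at most $\epsilon/4$. Cauchy's estimate gives $\sin b(\bar P,K)\le\epsilon/2$ for every $K$. Arbitrarily small heterogeneity thus ruins the pooled input-output model.

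**The setting of `FedSysID`.** With full state measurement, $\mathcal G_i(\lambda)\subseteq\ker[-\lambda B_i,\ I-\lambda A_i]$. Suppose $\sigma=\min_{\mathbb D}\sigma_{\min}[-\lambda B_0,\ I-\lambda A_0]$ is positive. Then, throughout $\mathbb D$,
$$\sin\theta(\mathcal G_0,\mathcal G_i)\le\big\|[A_i-A_0,\ B_i-B_0]\big\|/\sigma.$$
Small parameter heterogeneity therefore implies Assumption 3, and Theorem 3 applies without a dimension-sized data set at each client.

## 6. Conclusions

We determined the margin that data-poor clients can guarantee by collaborating. It is $\max\{\beta-3\eta,0\}$, so learning from others triples the cost of heterogeneity. In the usual units, a nominal margin of $0.3$ tolerates a $\nu$-gap of about $0.101$.

The result concerns the worst client, and the converse requires $\rho$ to be large, though independent of the dimension. Three questions remain open: the best exponent of $M$ in Theorem 1, the threshold under Assumption 3 when $\beta<3\pi/10$, and the threshold when only most clients must be served.

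## 7. Appendix

### 7.1 Proof of Lemma 1

Cauchy's estimate gives $\|X_j\|\le B(1+1/L)^{-j}$. The coefficient $X_j$ contributes to at most $j$ of the $T$ blocks of $\mathsf XV_\lambda-V_\lambda X(\lambda)$. The same holds for $\mathsf X^\top V_\lambda-V_\lambda X(\lambda)^*$. Both differences therefore have norm at most
$$\sum_j\|X_j\|\sqrt{j/T}\le\frac{BL(L+1)}{\sqrt T}\le\frac{2BL^2}{\sqrt T}=:\xi.$$
Truncation is multiplicative on causal symbols, so $\mathsf X$ is idempotent.

If $\zeta\in\operatorname{range}X(\lambda)$, then $V_\lambda\zeta$ is within $\xi\|\zeta\|$ of $\mathsf XV_\lambda\zeta\in\operatorname{range}Q$. If $\zeta\perp\operatorname{range}X(\lambda)$, then $V_\lambda\zeta$ is within $\xi\|\zeta\|$ of $(I-\mathsf X^\top)V_\lambda\zeta\in\ker Q$. Hence $\|QV_\lambda-V_\lambda\Pi(\lambda)\|\le2\xi$. Multiplying by $V_\lambda^*$ proves the claim. ∎

### 7.2 Proof of Lemma 2

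For $x,x'\in[0,\pi/2]$ we have $|\cos^2x-\cos^2x'|\ge\sin^2(x-x')$. The symbol $\Psi$ formed by `Design` therefore satisfies
$$a_\lambda(\zeta)\le\psi-\gamma\ \Rightarrow\ \zeta^*\Psi\zeta>0,\qquad a_\lambda(\zeta)\ge\psi\ \Rightarrow\ \zeta^*\Psi\zeta<0.\tag{3}$$
So $\Psi$ is positive on $\mathcal G_P$ and negative on $\mathcal C_{K_*}$. By compactness, this holds uniformly on $\mathbb T$.

*Invertibility.* Let $X=X(P,K_*)$. For $f\in\mathcal H_2$, put $f_1=Xf$ and $f_2=f-f_1$. For some $c_0>0$,
$$\operatorname{Re}\langle\mathcal T_\Psi f,f_1-f_2\rangle=\langle\Psi f_1,f_1\rangle-\langle\Psi f_2,f_2\rangle\ge c_0(\|f_1\|^2+\|f_2\|^2)\ge c_0\|f\|\,\|f_1-f_2\|.$$
The self-adjoint operator $\mathcal T_\Psi$ is thus bounded below, and hence invertible.

*Factorization.* We use the Wiener–Hopf theorem (Gohberg et al., 1993, Chapter XXIV). It states that a rational symbol with an invertible Toeplitz operator factors as $\Psi=\Psi_-\Psi_+$. The factors are rational, $\Psi_+^{\pm1}$ has no poles in $\mathbb D$, $\Psi_-^{\pm1}$ has none in $1\le|\lambda|\le\infty$, and $\Psi_-(\infty)=I$.

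It follows that $W=\Psi_+^{-1}$, which is real by uniqueness. On $\mathbb T$, the function $W^*\Psi W=W^*\Psi_-$ is Hermitian and has no positive Fourier modes. It is therefore constant and equal to $W(0)^\top=W(0)$. By (3), it has $p$ positive and $q$ negative eigenvalues. So $W\mathcal N$ has dimension $q$, and $\Psi$ is negative on it. By (3) again, $a_\lambda>\psi-\gamma$ on $W(\lambda)\mathcal N$.

*Stability.* After multiplying $W$ on the right by a constant matrix, we may assume $W^*\Psi W=\operatorname{diag}(I_p,-I_q)$ and $\mathcal N=0\oplus\mathbb C^q$. Split functions as $f=(f_+,f_-)$ accordingly. The closed subspaces $\mathbf A=W^{-1}X\mathcal H_2$ and $\mathbf B=W^{-1}(I-X)\mathcal H_2$ sum to $\mathcal H_2$. We have $\|f_-\|\le\|f_+\|$ on $\mathbf A$, and the reverse inequality on $\mathbf B$.

In particular, $\{f_+:f\in\mathbf A\}$ is closed. Let $h$ be orthogonal to it, and write $(h,0)=f+g$ with $f\in\mathbf A$ and $g\in\mathbf B$. Then
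$$\|h\|^2+\|f_+\|^2=\|g_+\|^2\le\|g_-\|^2=\|f_-\|^2\le\|f_+\|^2,$$
so $h=0$. Consequently $X\mathcal H_2+W\mathcal H_2(\mathcal N)=\mathcal H_2$.

Evaluating at $|\lambda|<1$ shows that $\mathcal G_P(\lambda)$ and $W(\lambda)\mathcal N$ are complementary. On $\mathbb T$ they are complementary because $\Psi$ has opposite signs on them. Since $\mathcal G_P(0)=\mathbb C^p\oplus0$, the subspace $W\mathcal N$ is the graph of a controller with no pole at $0$. This controller stabilizes $P$. ∎

### 7.3 Auxiliary results

Write $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$ for a random scalar or matrix.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent centered scalars with average $\bar Z$, and let $h\ge2$ be even.*

- *(i) If $\|Z_l\|_r\le\sigma r$ for all $r\ge1$, then $\|\bar Z\|_r\le C_0\sigma(\sqrt{r/n}+r/n)$, with $C_0$ absolute.*
- *(ii) If $\|Z_l\|_r\le\sigma\sqrt r$ for all even $r\le h$, then $\|\bar Z\|_h\le4\sigma\sqrt{h/n}$.*
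- *(iii) A random real $D\times D$ matrix $Y$ with $D\le h$ satisfies $\|Y\|_h\le162\sup\|v^\top Yv'\|_h$, where $v,v'$ range over unit vectors.*

*Proof.* Part (i) follows by integrating Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1).

For (ii), multiply the $Z_l$ by independent signs, at the cost of a factor 2, and expand the $h$-th power. Only even moments of order at most $h$ remain. Each is at most the corresponding moment of a centered Gaussian of variance $4\sigma^2$, because $(r-1)!!\ge(r/4)^{r/2}$. The average of $n$ such Gaussians has $h$-norm at most $2\sigma\sqrt{h/n}$.

For (iii), take a $1/4$-net of the sphere with at most $9^D$ points. Then $\|Y\|\le2\max|v^\top Yv'|$ over the net. Bound the $h$-th power of the maximum by the sum. ∎

### 7.4 Proof of Theorem 1

Let $\chi=\frac14\sin^2(\gamma/2)$. Choose $T$ with $4\rho^3/\sqrt T\le\chi$, and set $k=2\lceil\kappa\log(1/\chi)\rceil$. Constants $C_j$ depend only on $(\rho,\gamma)$.

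*Truncation error.* For any controller $K$, the Toeplitz matrix of $X(P_i,K)$ has range $\{(u,\mathsf P_iu)\}$. Let $\Pi_i(\lambda)$ be the orthogonal projector onto $\mathcal G_i(\lambda)$. Assumption 1 and Lemma 1 give $\|V_\lambda^*Q_iV_\lambda-\Pi_i(\lambda)\|\le\chi$.

*Polynomial error.* The matrix $I+S_i$ maps $\operatorname{range}E$ onto $\operatorname{range}Q_i$ and $\ker E$ onto $\ker Q_i$. Hence $Q_i=(I+S_i)E(I+S_i)^{-1}$. Since $\|\mathsf P_i\|\le\rho^T$, we have $I\preceq I-S_i^2\preceq\kappa I$. Summing the series in (2) gives
$$Q_i-F(S_i)=Q_i\big(I-(I-S_i^2)/\kappa\big)^{k/2},$$
which has norm at most $e^{-k/(2\kappa)}\le\chi$.

*Sampling error.* The batches are independent and unbiased, so $\mathbb E\hat F_i=F(S_i)$. Let $h$ be the least even integer exceeding $dT+\log(1/\delta)$. Put $\tau=\sqrt{h/n}+h/n$ and $\Delta_j=\hat S_{i,j}-S_i$.

Each scalar $v^\top yu^\top v'$, for unit $v,v'$, is a product of two Gaussians of bounded variance. Lemma 3(i) and (iii) therefore give, for $2\le r\le h$,
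$$\|v^\top\Delta_jv'\|_r\le C_1\tau\sqrt{r/h},\qquad\|\Delta_j\|_h\le162\,C_1\tau.$$

The difference $\hat F_i-F(S_i)$ is a fixed linear combination of words in $E,S_i,\Delta_1,\dots,\Delta_k$. Each word contains at least one $\Delta_j$ and none twice. Write such a word as $Y\Delta_jY'$, and condition on $(Y,Y')$, which is independent of $\Delta_j$. Apply the first bound to $\Delta_j$, and the second to each remaining independent factor. This gives
$$\|v^\top(\hat F_i-F(S_i))v'\|_r\le C_2\tau(1+\tau)^{k-1}\sqrt{r/h}.$$
Lemma 3(ii) across clients, followed by (iii), yields
$$\Big\|\frac1M\sum_i(\hat F_i-F(S_i))\Big\|_h\le\frac{C_3\tau(1+\tau)^{k-1}}{\sqrt M}.\tag{4}$$

Set $c=1/(2k)$. For $C$ large, the hypothesis on $N$ gives $n\ge C_4hM^{-c}$, with $C_4\ge1$ as large as we wish. Then $\tau\le2M^c/\sqrt{C_4}$, and (4) is at most $3^kC_3/\sqrt{C_4}\le\chi/e$. By Markov's inequality, the matrix in (4) has norm at most $\chi$ with probability at least $1-e^{-h}\ge1-\delta$.

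*Design.* Let $A=M^{-1}\sum_j\Pi_j$. On the event above, $\|V_\lambda^*\hat QV_\lambda-A(\lambda)\|\le3\chi<\sin^2(\gamma/2)$ on $\mathbb T$. Since $\cos^2a_\lambda(\zeta)$ is the average of the numbers $\cos^2\angle(\zeta,\mathcal G_j)$, inequality (1) gives, for every $i$,
$$\min_j\angle(\zeta,\mathcal G_j)\le a_\lambda(\zeta)\le\angle(\zeta,\mathcal G_i)+\epsilon.\tag{5}$$
Thus $a_\lambda\ge\bar\beta$ on $\mathcal C_{K_*}$, and $a_\lambda\le\epsilon<\bar\beta-\gamma$ on $\mathcal G_i$. By Lemma 2, $K$ stabilizes every $P_i$ and $a_\lambda>\bar\beta-\gamma$ on $\mathcal C_K$. By (5), $b(P_i,K)\ge\bar\beta-\epsilon-\gamma$.

The last assertion of the theorem follows from Proposition 1 and the triangle inequality. ∎

### 7.5 Proof of Theorem 2

**Step 1: the fleet.** We choose angles $\beta',\eta',s_*$ with
$$\beta<\beta'<\pi/2,\qquad0<\eta'<\eta,\qquad0<\beta'-2\eta'<s_*<\beta'.$$

- In case (a), take $(\beta',\eta',s_*)$ so close to $(\beta,\eta,\beta-2\eta)$ that $0<s_*-\eta'\le\beta-3\eta+\gamma/2$.
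- In case (b), take $\beta'<3\eta$, take $\eta'$ slightly above $\beta'/3$, and set $s_*=\eta'$.

Let $\alpha=\pi/2-\beta'$. For small $\tau>0$, choose a real polynomial $f$ such that

- $f(0)=0$ and $|f(1)-1|\le\tau$;
- $f(\mathbb D)$ lies within $\tau$ of $[0,1]$;
- $|f(\mu)|\le\tau$ for $|\mu|\le1-\tau$.

Such a polynomial exists. For small $t>0$, the function $(1-\mu)^t$ has modulus at most $2^t$ and argument at most $\pi t/2$ in absolute value on $\mathbb D$. Its Taylor series converges uniformly there. A long Taylor polynomial of $1-(1-\mu)^t$ thus has the first two properties. Replacing $\mu$ by a high power of $\mu$ gives the third.

Let $g=(1-f)\tan\alpha+f\tan(\alpha+2\eta')$, and rotate the vector $(1,g)$ by an angle $s$:
$$G_s=(m_s,n_s)=(\cos s-g\sin s,\ \ \sin s+g\cos s).$$
Then
$$m_s\cos s+n_s\sin s=1,\qquad m_s(0)=\sin(\beta'-s)/\sin\beta'.\tag{6}$$
Let $U$ be Haar distributed on the orthogonal group $O(p)$. For $0\le s<\beta'$, define
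$$P_{[s]}=\lambda\,\frac{n_s}{m_s}(\lambda U),\qquad K_*=\frac1\lambda\,\frac{m_{\beta'}}{n_{\beta'}}(\lambda U).$$
By (6), $P_{[s]}$ is a plant and $K_*$ has no pole at $0$. The fleet is
$$P_0=P_{[0]},\qquad P_1=P_{[\eta']},\qquad P_i=\lambda\tan(\alpha+\eta')\,I\quad(i\ge2).$$

**Step 2: the assumptions hold.** Diagonalize $U$ unitarily. All graphs split into orthogonal sums of lines in $\mathbb C^2$, one for each eigenvalue $\omega\in\mathbb T$. Put $\mu=\lambda\omega$. For $\lambda\ne0$, the lines of $P_0$, $P_1$, $P_i$ $(i\ge2)$ and $K_*$ are spanned by $\operatorname{diag}(1,\lambda)$ applied to
$$G_0(\mu),\qquad G_{\eta'}(\mu),\qquad(1,\tan(\alpha+\eta')),\qquad G_{\beta'}(\mu).\tag{7}$$

For $\mu\in\mathbb D$, the value $g(\mu)$ is within $O(\tau)$ of $\tan x$ for some $x\in[\alpha,\alpha+2\eta']$. Up to $O(\tau)$, the four vectors in (7) then point in the real directions $x$, $x+\eta'$, $\alpha+\eta'$ and $x+\beta'$. For small $\tau$, the second and third are within angle $\eta$ of the first, and the fourth is at angle at least $\beta$ from the first.

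The fourth line thus differs from the other three throughout $\mathbb D$, so $K_*$ stabilizes every $P_i$. On $\mathbb T$ the matrix $\operatorname{diag}(1,\lambda)$ is unitary. Hence $b(P_0,K_*)\ge\beta$, and Proposition 1 gives Assumption 2.

Each $2\times2$ block of $X(P_i,K_*)$ is a fixed polynomial in $(\lambda,\omega)$ divided by the determinant of two vectors in (7). That determinant is a fixed polynomial in $\mu$ with no zeros in $\mathbb D$. The Markov parameters of $P_i$ are Taylor coefficients of a fixed rational function, multiplied by powers of $U$. Assumption 1 therefore holds with $\rho$ independent of $p$ and $U$.

**Step 3: $P_{[s_*]}$ cannot be controlled.** We have $m_{s_*}(0)>0$. Since $\alpha+2\eta'+s_*>\pi/2$, we also have $m_{s_*}(1)<0$ for small $\tau$. Hence
$$m_{s_*}(\mu)=(1-a\mu)\,\tilde m(\mu)$$
for a constant $a>1$ and a real polynomial $\tilde m$.

Let $r=\deg f$. With an input disturbance $w$, the plant $P_{[s]}$ is realized by
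$$m_s(\lambda U)\,\xi=u+w,\qquad y=\lambda\,n_s(\lambda U)\,\xi.$$
Step $t$ of this recursion can be simulated, after $u_t$ is chosen, by multiplying $U$ with the $r$ known vectors $U^j\xi_{t-1-j}$, $0\le j<r$. These products determine $\xi_t$ and $y_{t+1}$. The other clients do not depend on $U$. The whole protocol can therefore be simulated with at most $rcp$ such products.

After the protocol, run any causal policy on $P_{[s_*]}$ from rest, up to step $t_*=\lceil cp\rceil$. Let $w_0$ be uniform on the unit sphere and independent of everything else, and let $w_t=0$ for $t>0$. The signal $x=\tilde m(\lambda U)\xi$ obeys
$$x_0=u_0+w_0,\qquad x_{t+1}=aUx_t+u_{t+1}.$$
Let $\mathcal V_t$ be the span of all vectors multiplied by $U$ through step $t$, including those from the protocol. Put $\varepsilon=(1-1/a)/16$ and $c=\varepsilon/(3r)$. Then $\dim\mathcal V_t\le\varepsilon p$ for $t\le t_*$ and large $p$. Let $D_t=\operatorname{dist}(x_t,\mathcal V_t)$.

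Condition on the randomness of the protocol and policy, on $w_0$, and on all products through step $t$. This fixes $x_t$, $u_{t+1}$ and $\mathcal V_{t+1}$. The restriction of $U$ to $\mathcal V_t^\perp$ is still a uniformly random isometry onto $(U\mathcal V_t)^\perp$. This follows by induction, because a uniform isometry conditioned on the image of one vector is uniform on the orthogonal complement. Therefore
$$x_{t+1}=z_t+aD_t\vartheta,$$
where $z_t$ is fixed and $\vartheta$ is uniform on the unit sphere of $(U\mathcal V_t)^\perp$.

Let $\mathcal S=\mathcal V_{t+1}+U\mathcal V_t+\mathbb Rz_t$. Then $D_{t+1}\ge aD_t\operatorname{dist}(\vartheta,\mathcal S)$. The subspace $\mathcal S\ominus U\mathcal V_t$ has dimension at most $\varepsilon p+1$, inside a space of dimension at least $p/2$. The norm of the projection of $\vartheta$ onto it is 1-Lipschitz and has mean at most $\sqrt{2\varepsilon+2/p}$. By concentration on the sphere, this norm is at most $\sqrt{1-1/a}$ except with probability $2e^{-c_1p}$. In that case $D_{t+1}\ge\sqrt a\,D_t$.

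The same estimate applied to $w_0$ gives $D_0\ge a^{-1/2}$. A union bound shows that $\|x_{t_*}\|\ge a^{(t_*-1)/2}$ with probability at least $1-2(t_*+1)e^{-c_1p}$.

By (6), $\xi_t=(u_t+w_t)\cos s_*+y_{t+1}\sin s_*$. Also, $\|x_{t_*}\|$ is at most a constant times $\max_{t\le t_*}\|\xi_t\|$. After decreasing $c$, we conclude for large $p$ that
$$\max_t\|(u_t,y_t)\|\ge3e^{cp}\quad\text{with probability at least }1-e^{-cp}.\tag{8}$$
If the policy is the returned controller $K$, then $(u+w,y)=X(P_{[s_*]},K)(w,0)$. So (8) forces $b(P_{[s_*]},K)\le e^{-cp}$.

**Step 4: conclusion.** In case (b) we have $P_1=P_{[s_*]}$, and both claims are proved.

In case (a), suppose $b(P_1,K)\ge\beta-3\eta+\gamma$. A real rotation by an angle $t$ moves any complex line by at most $|t|$. For every $s\in[\eta',s_*]$, the graph of $P_{[s]}$ therefore makes an angle of at least $\gamma/2$ with $\mathcal C_K$ on $\mathbb T$.

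Form the determinant of the basis $(m_s(\lambda U),\lambda n_s(\lambda U))$ together with a polynomial basis of $\mathcal C_K$. It is a polynomial in $\lambda$, continuous in $s$, and never zero on $\mathbb T$. At $s=\eta'$ it has no zeros in $\mathbb D$, so by the argument principle it has none at $s=s_*$. Thus $b(P_{[s_*]},K)\ge\gamma/2$. For large $p$, Step 3 shows that this has probability at most $e^{-cp}$. ∎

**Remark 1.** Choose instead $0<s_*<\beta'-\beta$ and $\beta'-s_*<2\eta'<\beta'$, and give every client the plant $P_{[s_*]}$. As in Step 2, $K_*$ gives this plant a margin of at least $\beta$. Step 3, counting the time steps of all clients, shows that any fixed positive margin requires $MNT\ge cp$, even when $\eta=0$.

### 7.6 Proof of Corollary 1

The lower bound on $\mathfrak b$ is trivial for $\eta\ge\beta/3$. Otherwise it follows from Theorem 1, after decreasing $\gamma$ if necessary. The upper bound follows from Theorem 2, since client 1 runs for $NT$ steps and Assumption 1 weakens as $\rho$ grows. For the last claim, apply Theorem 1 to each client alone, with $\bar\beta=\beta-\eta$, $\epsilon=0$ and $\delta=1/(3M)$. Take $T$ to be the larger of the two rollout lengths required. ∎

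### 7.7 Proof of Theorem 3

Write $P^\ell(\lambda)=P(\ell\lambda)$, and likewise for controllers. For $0<\ell\le1$, a client can experiment on $P_i^\ell$ by multiplying its input at time $t$ by $\ell^{-t}$ and its output by $\ell^t$. This preserves the bound on the noise covariance.

The closed-loop map of $P_0$ in Assumption 1 is $\rho^2$-Lipschitz on $\mathbb D$, by Cauchy's estimate. Hence
$$\theta(\mathcal G_0(\lambda),\mathcal G_0(\lambda'))\le2\rho^2|\lambda-\lambda'|\qquad(\lambda,\lambda'\in\mathbb D).\tag{9}$$
Let $L=\lceil16\rho^2/\gamma\rceil$ and $R=1+1/L$. We construct $K_0,\dots,K_{L-1}$ such that
$$b(P_0^{j/L},K_j)\ge\beta-2\eta-\gamma/2.\tag{10}$$
Since $P_0^0=0$, we may take $K_0=0$. Given $K_j$ with $j\le L-2$, put $\ell=(j+1)/L$ and $\tilde K(\lambda)=K_j(\lambda/R)$.

*The averaged loop stays near the nominal plant.* Let $|\lambda|\le R$. Then $|\ell\lambda|\le1$ and $|\ell\lambda-j\lambda/(LR)|\le2/L$. By (9) and (10),
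$$\phi\big(\mathcal G_0(\ell\lambda),\mathcal C_{\tilde K}(\lambda)\big)\ge\beta-2\eta-3\gamma/4\ge\eta+\gamma/4.\tag{11}$$
By Assumption 3, each $X_i=X(P_i^\ell,\tilde K)$ is therefore analytic on this disc, with norm at most $B=1/\sin(\gamma/4)$. These projections share the kernel $\mathcal C_{\tilde K}$. Their average $\bar X$ is thus a projection with the same kernel and the same bound.

Let $\Pi_0$ be the orthogonal projector onto $\mathcal G_0(\ell\lambda)$, and consider the quadratic form $\cos^2\!\eta\,\|\zeta\|^2-\|\Pi_0\zeta\|^2$. By (11) it is positive on $\mathcal C_{\tilde K}(\lambda)$, so it is convex on every translate of that subspace. For fixed $\zeta$, the points $X_i\zeta$ lie in one such translate, and the form is nonpositive at each of them. It is therefore nonpositive at $\bar X\zeta$. This proves
$$\theta\big(\operatorname{range}\bar X(\lambda),\mathcal G_0(\ell\lambda)\big)\le\eta.\tag{12}$$

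*Estimation.* Let $\chi=\frac14\sin^2(\gamma/4)$, and choose $T=\lceil(4BL^2/\chi)^2\rceil$. Each client runs $n=\lfloor N/L\rfloor$ fresh rollouts of $P_i^\ell$ under
$$u=\rho^Tg^u+\tilde K(y-\rho^Tg^y),$$
where $g=(g^u,g^y)$ is standard Gaussian. With $\mathsf X_i$ the Toeplitz matrix of $X_i$, the scaled trajectory is
$$\zeta=\rho^{-T}(u,y)=\mathsf X_ig+\rho^{-T}(I-\mathsf X_i)(0,e).$$
Conditionally on earlier rounds, it is Gaussian with covariance at most $5B^2I$, and $\mathbb E\zeta g^\top=\mathsf X_i$.

The server averages the $Mn$ matrices $\zeta g^\top$ to obtain an estimate $\hat{\mathsf X}$ of the Toeplitz matrix $\bar{\mathsf X}$ of $\bar X$. Let $h$ be the least even integer exceeding $dT+\log(L/\delta)$. By Lemma 3(i), (iii) and Markov's inequality, $\|\hat{\mathsf X}-\bar{\mathsf X}\|\le\chi$ with probability at least $1-\delta/L$, provided $Mn$ exceeds an absolute constant times $B^2h/\chi^2$. The hypothesis on $N$ ensures this, with $C$ polynomial in $\rho/\gamma$.

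Let $\hat Q$ project onto the leading $pT$ left singular vectors of $\hat{\mathsf X}$. Since $\bar{\mathsf X}$ has rank $pT$, we have $\|(I-\hat Q)\hat{\mathsf X}\|\le\chi$, and hence $\|(I-\hat Q)\bar{\mathsf X}\|\le2\chi$. As $\bar{\mathsf X}$ is idempotent, $\hat Q$ is within $2\chi$ of the orthogonal projector onto its range. Let $A(\lambda)$ be the orthogonal projector onto $\operatorname{range}\bar X(\lambda)$. Lemma 1 gives $\|V_\lambda^*\hat QV_\lambda-A(\lambda)\|\le3\chi$.

*Design.* We have $b(P_0^\ell,K_*^\ell)\ge\beta$, because the minimum is taken over a smaller disc. By (12), $a_\lambda\ge\beta-\eta$ on the graph of $K_*^\ell$, and $a_\lambda\le\eta$ on the graph of $P_0^\ell$. Apply Lemma 2 with $\psi=\beta-\eta$ and with $\gamma/2$ in place of $\gamma$. The resulting controller $K_{j+1}$ stabilizes $P_0^\ell$, and by (12) it satisfies (10).

All rounds succeed with probability at least $1-\delta$. Return $K=K_{L-1}$. By (9) and (10), $b(P_0,K)\ge\beta-2\eta-\gamma$. Assumption 3 then gives $b(P_i,K)\ge\beta-3\eta-\gamma$ for all $i$.

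*The converse.* Let $\beta\ge3\pi/10$. In Section 7.5 we then have $5\beta'/3>\pi/2$, so in both cases we may arrange $2\beta'-\eta'\ge\pi/2$. Equivalently, $t_0=\tan\alpha$ and $t_1=\tan(\alpha+\eta')$ satisfy $t_0t_1\le1$.

If $|\lambda|\ge1-\tau$, then $\operatorname{diag}(1,\lambda)$ changes the angles between the vectors (7) by $O(\tau)$. Each client's line is then within $\eta'+O(\tau)$ of the nominal line.

If $|\lambda|\le1-\tau$, then $|f(\mu)|\le\tau$. Up to $O(\tau)$, the nominal line is spanned by $(1,\lambda t_0)$ and each client's line by $(1,\lambda t_1)$. The tangent of the angle between these two vectors is
$$\frac{|\lambda|(t_1-t_0)}{1+|\lambda|^2t_0t_1}.$$
Since $t_0t_1\le1$, this increases on $0\le|\lambda|\le1$, and so it is at most $\tan\eta'$.

In both regions the angle is at most $\eta'+O(\tau)\le\eta$. Assumption 3 therefore holds. ∎
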